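# THE OPTIMAL RATE OF CQ-TYPE ALGORITHMS FOR SPLIT MIXED EQUILIBRIUM PROBLEMS, FOR EVERY SEQUENCE OF RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study solvable split mixed equilibrium problems in real Hilbert spaces, with relaxed monotone mappings that satisfy the usual symmetry conditions and with everywhere defined resolvents. An algorithm is of CQ type if it evaluates the second resolvent only on the range of the linear operator. For every prescribed sequence $r_1,\dots,r_N$ of resolvent parameters, we determine up to absolute constants the smallest dimension-free worst-case squared residual that such an algorithm, deterministic or randomized, can achieve. The answer is given by a convex program over the geometrically decreasing subsequences of $(r_n)$. The order of the parameters is decisive: the same geometric progression gives the optimal rates $N^{-1}$, $N^{-3/2}$ and $N^{-2}$ in increasing, typical random and decreasing order, respectively.

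*Key words and phrases:* Split equilibrium problems, relaxed monotone mappings, resolvent parameters, oracle complexity, acceleration, rectangle tilings.

*2020 Mathematics Subject Classification.* Primary 47J25, 90C60. Secondary 47H05, 49J40.

## 1. INTRODUCTION

All Hilbert spaces in this paper are real. Given a nonempty closed convex set $C$ in a Hilbert space $H$, a mapping $T:C\to H$ is *relaxed $\eta$-$\alpha$ monotone* [10] if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\quad\forall x,y\in C,$$
where $\eta:C\times C\to H$, and $\alpha:H\to\mathbb R$ is positively homogeneous of degree greater than one. For $\phi:C\times C\to\mathbb R$ and a proper convex function $f$ on $C$, put
$$\Theta(x,y)=\phi(x,y)+\langle Tx,\eta(y,x)\rangle+f(y)-f(x).$$
The *mixed equilibrium problem* asks for $x\in\operatorname{dom}f$ with $\Theta(x,y)\ge0$ for all $y\in C$. Its solution set is written $G(\phi,T,f)$. For $s>0$, the *resolvent* $T_sx$ is the point $p\in\operatorname{dom}f$ satisfying
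$$\Theta(p,y)+\tfrac1s\langle y-p,p-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

**Assumption 1.1.** For all $x,y\in C$,
$$\phi(x,y)+\phi(y,x)\le0,\qquad \eta(x,y)+\eta(y,x)=0,\qquad \alpha(x-y)+\alpha(y-x)\ge0.$$
Moreover, (1.1) is solvable for all $s>0$ and $x\in H$.

Standard conditions for solvability can be found in [7]. Take two such problems, in $H_1$ and $H_2$, with resolvents $T^{(1)}_s$ and $T^{(2)}_s$, and a bounded linear operator $A:H_1\to H_2$. The *split mixed equilibrium problem* is to find a point of
$$\Gamma=\{x\in G(\phi_1,T_1,f_1):Ax\in G(\phi_2,T_2,f_2)\}.\tag{1.2}$$
We measure accuracy by the squared residual
$$E_s(x)=\|x-T^{(1)}_sx\|^2+\|Ax-T^{(2)}_sAx\|^2.$$

Building on Shehu and Iyiola [21], Osisiogu, Adum and Izuchukwu [18] proposed an algorithm which, for (1.2), reads
$$\begin{cases}y_n=\alpha_ng(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=y_n-\gamma_n\big[(I-T^{(1)}_{r_n})y_n+A^*(I-T^{(2)}_{r_n})Ay_n\big].\end{cases}\tag{1.3}$$
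Here $g$ is a contraction and $\gamma_n$ is self-adaptive. Their strong convergence theorem allows the parameters $r_n$ to vary freely in an interval $[r,b]$. Like Byrne's CQ algorithm [5] and its descendants [6, 13], (1.3) evaluates the second resolvent only on the range of $A$. Convergence theorems of this kind do not say what is gained or lost by a particular choice of $(r_n)$.

**Remark 1.1.** For a single monotone problem, Brézis and Lions [3] bounded the residual of the proximal point method in terms of $\sum r_n^2$. For a single convex minimization problem, Güler [11] obtained an accelerated bound in terms of $\sum\sqrt{r_n}$. Both quantities ignore the order of the parameters. For one resolvent with a fixed parameter, the optimal squared residual has order $N^{-2}$ [14, 15, 19]. Nesterov's method [17] attains this order for (1.2) when both resolvents are proximal mappings. More recently, Sulaver [22] determined how fast $r_n$ may vanish in certain strongly convergent viscosity iterations, and Boţ, Chenchene and Hulett [2] accelerated minimization over the zeros of a monotone operator. These results do not give the complexity of (1.2) for a given parameter sequence.

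Motivated by this question, we fix $r>0$, $L\ge1$ and $D>0$. Let $\mathcal P$ be the class of problems (1.2), in arbitrary Hilbert spaces and with a starting point $x_0$, such that Assumption 1.1 holds for both halves, $\|A\|\le L$, and $\|x_0-z\|\le D$ for some $z\in\Gamma$.

A *schedule* is a sequence $\mathbf r=(r_1,\dots,r_N)$ with $r_n\ge r$. A *CQ-type algorithm with schedule* $\mathbf r$ knows everything except the second equilibrium problem. At step $n$ it chooses any $x_n\in H_1$ and receives $T^{(2)}_{r_n}Ax_n$. After $N$ steps it returns a point $\hat x$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. Put
$$\mathcal M(\mathbf r)=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \mathbb E\,E_r(\hat x).$$

We call a set of indices $n_1<\dots<n_k$ a *descent* if $r_{n_{i+1}}\le r_{n_i}/2$ for all $i<k$. Singletons are descents. Define
$$W(\mathbf r)=\min\Big\{\sum_{n=1}^N\frac1{\omega_n}:\ \omega_n>0,\ \ \sum_{n\in \mathcal C}\omega_n\le1\ \text{ for every descent }\mathcal C\Big\}.\tag{1.4}$$
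Then $N\le W(\mathbf r)\le N^2$. Our main result (Theorems 3.4 and 3.5) is that, **for every schedule**,
$$10^{-4}\,\frac{L^2D^2}{W(\mathbf r)}\ \le\ \mathcal M(\mathbf r)\ \le\ 10^{7}\,\frac{L^2D^2}{W(\mathbf r)}.\tag{1.5}$$
The constants have not been optimized. Section 4 evaluates $W$ for monotone and random schedules, and decides when large parameters are worth their price.

**Remark 1.2.** The algorithm attaining (1.5) uses $L$ and the whole schedule. We do not treat the additional fixed point constraint considered in [18]. The restriction to CQ-type algorithms cannot be dropped (Remark 4.1).

Several ingredients of the proof have earlier sources. Weighted sums of monotonicity inequalities are in the spirit of performance estimation [9]. The passage from an extremal problem to a tiling follows the ideas of Brooks, Smith, Stone and Tutte [4] and of Schramm [20]. Hiding one direction per query goes back to Nemirovsky and Yudin [16], and the use of a margin against randomization appears in [23].

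## 2. PRELIMINARIES

Define $B:H_1\to H_1\times H_2$ and $R_s:H_1\times H_2\to H_1\times H_2$ by
$$Bx=(x,Ax),\qquad R_s(\xi_1,\xi_2)=(\xi_1-T^{(1)}_s\xi_1,\ \xi_2-T^{(2)}_s\xi_2).$$
Then $E_s(x)=\|R_sBx\|^2$ and $\|B\|^2\le2L^2$. By (1.1), $R_sBx=0$ if and only if $x\in\Gamma$. The first lemma is a two-parameter form of the computation in [18, Lemma 3.1].

**Lemma 2.1.** *Under Assumption 1.1 the resolvents are single-valued, and for all $s,t>0$ and all $\xi,\xi'$,*
$$\big\langle s^{-1}R_s\xi-t^{-1}R_t\xi',\ (\xi-R_s\xi)-(\xi'-R_t\xi')\big\rangle\ge0.\tag{2.1}$$
*In particular $R_s$ is firmly nonexpansive, and $E_s\le E_t$ when $s\le t$.*

*Proof.* Consider one of the two problems. The number $\langle Tp-Tp',\eta(p,p')\rangle$ is symmetric in $p,p'$. It therefore dominates both $\alpha(p-p')$ and $\alpha(p'-p)$, and so is nonnegative. Hence $\Theta(p,p')+\Theta(p',p)\le0$.

If $p$ and $p'$ solve (1.1) for $(s,x)$ and $(t,x')$, adding their inequalities gives
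$$\langle (x-p)/s-(x'-p')/t,\ p-p'\rangle\ge0.$$
This proves uniqueness and (2.1). For $\xi=\xi'$, (2.1) and the Cauchy–Schwarz inequality give
$$(\|R_s\xi\|/s-\|R_t\xi\|/t)(\|R_s\xi\|-\|R_t\xi\|)\le0,$$
which excludes $\|R_s\xi\|>\|R_t\xi\|$ when $s\le t$. ■

**Lemma 2.2.** [1] *A symmetric matrix with nonpositive off-diagonal entries and positive row sums is positive definite, and each of its principal submatrices has an entrywise nonnegative inverse.*

**Lemma 2.3.** [8] *If a square matrix $M$ has positive definite symmetric part, then for every vector $w_0$ there is exactly one $\lambda\ge0$ such that $w=w_0+M\lambda\ge0$ and $\langle\lambda,w\rangle=0$.*

## 3. MAIN RESULTS

Fix a schedule, and write $W=W(\mathbf r)$, $q_{ij}=r_j/r_i$ and $q=2^{-30}$. Our algorithm passes momentum between steps along a flow that may split and merge. We obtain this flow by turning (1.4) into a tiling of a square and discarding the tiles at which splitting or merging would be unstable.

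**Lemma 3.1.** *There are a set $P\subset\{1,\dots,N\}$, a number $\Omega\ge W/961$, and a partition of $[0,1)\times(0,1]$ into rectangles $X_i\times(h_i-\omega_i,h_i]$, $i\in P$, such that:*

(i) *$|X_i|=1/(\Omega\omega_i^2)$;*

(ii) *if $X_i\cap X_j\ne\emptyset$ and $h_i<h_j$, then $i<j$ and $q_{ij}\le q$.*

*Proof.* Let $l_i=\lfloor\log_2r_i\rfloor$, and split the indices into classes according to $l_i$ modulo $31$. Within a class, write $i\prec j$ if $i<j$ and $l_i>l_j$. This is a partial order, and $i\prec j$ implies $q_{ij}\le q$.

In each class, solve (1.4) with $\prec$-chains in place of descents. Let $P$ be a class with the largest optimal value $\Omega$, and let $\omega_i$ be its optimal weights. A descent meets every class in a chain. Hence the optimal weights of all classes, divided by $31$, are admissible in (1.4), and $W\le31^2\Omega$.

The Karush–Kuhn–Tucker conditions give multipliers $\nu_{\mathcal C}\ge0$, supported on chains of weight exactly $1$, with $\sum_{\mathcal C\ni i}\nu_{\mathcal C}=\omega_i^{-2}$. Multiplying by $\omega_i$ and summing gives $\sum\nu_{\mathcal C}=\Omega$. Thus there is a random chain $\mathcal C$ of weight $1$ with $\mathbb P(i\in\mathcal C)=1/(\Omega\omega_i^2)$.

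Let $h_i$ be the largest weight of a chain ending at $i$, and put $J_i=(h_i-\omega_i,h_i]\subset(0,1]$. If $i\prec j$, then $h_i\le h_j-\omega_j$. Consequently
$$J_i\cap J_j\ne\emptyset,\quad i\le j\quad\Longrightarrow\quad l_i\le l_j.\tag{3.1}$$
It also follows that the intervals $J_i$, $i\in\mathcal C$, partition $(0,1]$. Let $\mathcal C(h)$ be the element of $\mathcal C$ whose interval contains $h$. It is nondecreasing in $h$.

For $h\in J_i$, the event $\{\mathcal C(h)<i\}$ does not depend on $h$. Indeed, $\mathcal C(h)<i\le\mathcal C(h')$ with $h,h'\in J_i$ would give $l_{\mathcal C(h)}\le l_i\le l_{\mathcal C(h')}$ by (3.1), contradicting $\mathcal C(h)\prec\mathcal C(h')$. We may therefore define
$$X_i=\big[\mathbb P(\mathcal C(h)<i),\ \mathbb P(\mathcal C(h)\le i)\big),\qquad h\in J_i.$$
For each $h$ these intervals partition $[0,1)$. This gives the tiling and (i).

Now let $t\in X_i\cap X_j$ and $h_i<h_j$. Since $\mathbb P(\mathcal C(h_i)\ge i)\ge1-t$ and $\mathbb P(\mathcal C(h_j)\le j)>t$, some chain satisfies $i\le\mathcal C(h_i)\le\mathcal C(h_j)\le j$. So $i<j$. In the same way, some chain satisfies $\mathcal C(h_i)\le i<j\le\mathcal C(h_j)$. Then (3.1) gives $l_i\ge l_{\mathcal C(h_i)}>l_{\mathcal C(h_j)}\ge l_j$, so $i\prec j$. ■

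For each $i\in P$ choose a half-open dyadic interval $I_i\subset X_i$ with $|X_i|/4<|I_i|\le|X_i|/2$. Any two such intervals are nested or disjoint, and
$$\frac1{4\Omega}<|I_i|\,\omega_i^2\le\frac1{2\Omega},\qquad \sum_{i\in P}|I_i|\,\omega_i>\frac14.\tag{3.2}$$
Below, $\subset$ allows equality. Let $Z$ be the set of $e\in P$ for which
$$\sum_{i\in P,\ i<e,\ I_i\subset I_e}|I_i|\sqrt{q_{ie}\omega_i}\ \le\ 2^{-9}|I_e|\sqrt{\omega_e}.\tag{3.3}$$
Put $I_0=[0,1)$ and $h_0=0$. For $e\in Z$, let $e_*$ be the last element of $Z\cup\{0\}$ before $e$ whose interval contains $I_e$, and set $d_e=h_e-h_{e_*}$.

Next consider a particle with positions $t_0,\dots,t_N$, where $t_0$ is uniform on $[0,1)$. If $n\in Z$ and $t_{n-1}\in I_n$, we say that the particle *visits* $n$, and we draw $t_n$ afresh, uniformly from $I_n$. Otherwise $t_n=t_{n-1}$. Every $t_n$ is uniform on $[0,1)$.

We say that the particle *meets* $n\in P$ if $t_{n-1}\in X_n$. It moves only at indices that it meets. Thus two consecutively met indices $i<n$ are adjacent tiles on the vertical line through $t_i$, and
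$$h_n-h_i=\omega_n,\qquad q_{in}\le q.\tag{3.4}$$
For $i\in Z$ define
$$\pi_i=\mathbb E\Big[\sum_{n>i,\ n\text{ met}}q_{in}\omega_n\ \Big|\ i\text{ visited}\Big],\qquad \pi_i'=\sum_{e\in Z,\ e_*<i<e,\ I_i\subset I_e}q_{ie}d_e,$$
and let
$$S=\{i\in Z:\ \pi_i\le\omega_i/10,\ \ \pi_i'\le\omega_i/10\}.$$

**Lemma 3.2.** $\sum_{i\in S}|I_i|\,\omega_i\ge1/8$.

*Proof.* Call $|I_i|\omega_i$ the area of $i$. We bound the area lost through each of the three conditions.

On a vertical line the weights add up to $1$, and tiles that are $m$ places apart satisfy $q_{ie}\le q^m$. Hence
$$\sum_{e\in P\setminus Z}|I_e|\omega_e\le2^9\int_0^1\sum_{i<e,\ t\in X_i\cap X_e}\sqrt{q_{ie}}\ \frac{\omega_i+\omega_e}2\,dt\le2^9\sum_{m\ge1}q^{m/2}\le2^{-5}.$$

The index $i\in Z$ is visited with probability $|I_i|$. So (3.4) gives $\sum_{i\in Z}|I_i|\pi_i\le\sum_{m\ge1}q^m\le2q$. The indices with $\pi_i>\omega_i/10$ therefore have total area at most $20q$.

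For the last condition we first prove that
$$\sum_{e\in Z,\ t\in I_e}\sqrt{\omega_ed_e}\le5\qquad\forall t\in[0,1).\tag{3.5}$$
We have
$$\sqrt{\omega_ed_e}=\omega_e+\frac12\int_{h_{e_*}}^{h_e-\omega_e}\sqrt{\frac{\omega_e}{h_e-h}}\,dh.$$
Fix $h$, and let $e_1<e_2<\cdots$ be the indices in (3.5) with $h_{e_*}<h\le h_e-\omega_e$. By Lemma 3.1(ii), $(e_{m+1})_*<e_m$, so $I_{e_m}\subsetneq I_{e_{m+1}}$. By (3.2), $\omega_{e_m}^2\le2^{2-m}\omega_{e_1}^2$, while $h_{e_m}-h\ge\omega_{e_1}$. The sum in (3.5) is thus at most $1+\frac12\sum_{m\ge1}2^{(2-m)/4}<5$.

If $\pi_i'>\omega_i/10$, then $\omega_i\le\sqrt{10}\sum_e\sqrt{q_{ie}\omega_id_e}$, where $e$ runs over the indices defining $\pi'_i$. By (3.3) and (3.5), these $i$ have total area at most
$$\sqrt{10}\cdot2^{-9}\sum_{e\in Z}|I_e|\sqrt{\omega_ed_e}\le5\sqrt{10}\cdot2^{-9}<2^{-5}.$$
By (3.2), the remaining area exceeds $1/4-1/16-20q>1/8$. ■

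**Lemma 3.3.** *There are numbers $\sigma_i>0$ and $F_{ij}\ge0$ $(i,j\in S)$, with $F_{ij}=0$ unless $i<j$ and $r_j\le r_i/2$, having the following properties. Put $Y_i=\sigma_i+\sum_jF_{ji}$, put $\rho_{ij}=r_j/(r_i-r_j)$ when $F_{ij}>0$, and define*
$$(\mathcal L\delta)_i=\sigma_i\delta_i+\sum_jF_{ji}(1+\rho_{ji})(\delta_i-\delta_j)+\sum_cF_{ic}\,\rho_{ic}(\delta_i-\delta_c).\tag{3.6}$$

(i) *$\sum_cF_{ic}\le Y_i$ for every $i$, and $\sum_i\sigma_i\ge1/64$.*

(ii) *For each $k\in S$ there is $\delta\in[0,1]^S$ such that*
$$\delta_i=0\ \ (i<k),\qquad(\mathcal L\delta)_i\ge\sigma_i\ \ (i\ge k),\qquad Y_k\delta_k^2\le\kappa:=12500/W.$$

*Proof.* **Step 1: the flow.** Define functions $\psi_n$ on $[0,1)$, starting from $\psi_0=0$. If $n\notin Z$, let $\psi_n=\psi_{n-1}$. If $n\in Z$, set
$$\chi_n^-=\Big(\frac1{|I_n|}\int_{I_n}\psi_{n-1}^2\Big)^{1/2},\qquad \chi_n=\begin{cases}\chi_n^-+\omega_n,&n\in S,\\ \chi_n^-,&n\notin S,\end{cases}$$
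and let $\psi_n$ equal $\chi_n$ on $I_n$ and $\psi_{n-1}$ elsewhere. Put $\chi_0=0$. For $i,c\in S$ define
$$\sigma_i=|I_i|\big(\chi_i^2-(\chi_i^-)^2\big),$$
$$F_{ic}=|I_i|\chi_i^2\ \mathbb P(c\text{ is the first element of }S\text{ visited after }i\mid i\text{ visited}).$$
By (3.4), $F$ has the stated support.

Suppose that a mass $\sigma_i$ is spread uniformly over $I_i$ at each step $i\in S$ and then moves like the particle. The total density after step $n$ is $\psi_n^2$. The mass arriving at $c\in S$ is $|I_c|(\chi_c^-)^2$. Sorting it by the element of $S$ that it left last shows that it equals $\sum_iF_{ic}$. Hence
$$Y_i=|I_i|\chi_i^2,\qquad \sum_cF_{ic}\le Y_i,\qquad \sigma_i\le2Y_i\omega_i/\chi_i.\tag{3.7}$$
A root mean square dominates a mean, so $\int\psi_N\ge\sum_{i\in S}|I_i|\omega_i\ge1/8$. Therefore $\sum\sigma_i=\int\psi_N^2\ge1/64$. This proves (i).

**Step 2: a comparison.** Let $o<i$ belong to $Z\cup\{0\}$, and let $I$ be dyadic with $I_i\subset I\subset I_o$. Suppose that no $e\in Z$ with $o<e<i$ has $I_e\supsetneq I$. Then
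$$\chi_o\le\chi_i^-\le\chi_o+h_i-\omega_i-h_o,\qquad\text{and so}\qquad\chi_o\le\chi_i\le\chi_o+h_i-h_o.\tag{3.8}$$
Indeed, every value of $\psi_{i-1}$ on $I_i$ is either $\chi_o$, or $\chi_e$ for some $o<e<i$ with $I_e\cap I_i\neq\emptyset$. In the second case $I_e\subset I$ and $h_e\le h_i-\omega_i$. Since also $h_o\le h_i-\omega_i$, (3.8) follows by induction on $i$.

**Step 3: reference values.** Fix $k\in S$. For $i\in Z$ with $i\ge k$, let $\hat I_i$ be the largest interval containing $I_i$ among the $I_e$ with $e\in Z$ and $k\le e\le i$. Define
$$(h_i^*,\chi_i^*)=\begin{cases}(h_k-\omega_k,\ \chi_k^-),&\hat I_i=I_k,\\ (h_{o(i)},\ \chi_{o(i)}),&\text{otherwise},\end{cases}$$
where $o(i)$ is the last element of $Z\cup\{0\}$ before $k$ whose interval contains $\hat I_i$. Then
$$h_i^*\le h_i-\omega_i,\qquad\chi_i^*\le\chi_i.\tag{3.9}$$
This is clear for $i=k$. For $i>k$, use (3.8) with $I=\hat I_i$ and with $o=k$ or $o=o(i)$, respectively.

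Let $i\ge k$ and $F_{ic}>0$. The intervals of consecutively visited indices intersect, so $\hat I$ can only grow along the particle's path. Thus $\hat I_i\subset\hat I_c$. If these intervals are equal, then $i$ and $c$ have the same reference values.

Otherwise $\hat I_c\ne I_k$, by the maximality of $\hat I_i$. Let $e$ be the first element of $Z\cap[k,c]$ with $I_e=\hat I_c$. The maximality of $\hat I_i$ and of $\hat I_c$ gives $o(c)=e_*<k\le i<e\le c$. So $e$ occurs in the sum defining $\pi_i'$. Since $r_c\le r_e$ and $h_i\le h_e$,
$$q_{ic}(h_i-h_c^*)\le q_{ie}d_e\le\pi_i'.\tag{3.10}$$
In both cases we have
$$h_c^*\le h_i^*,\qquad\chi_c^*\le\chi_i^*\le\chi_c^*+h_i^*-h_c^*.\tag{3.11}$$
Only the case $\hat I_i\ne\hat I_c$ needs proof. If $\hat I_i=I_k$, apply (3.8) to the pair $e_*<k$ with $I=I_e$. If $\hat I_i\ne I_k$, then either $o(i)=e_*$, and there is nothing to prove, or $e_*<o(i)$ and $I_{o(i)}\subset I_e$. In the latter case apply (3.8) to the pair $e_*<o(i)$ with $I=I_e$.

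**Step 4: proof of (ii).** Set $\delta_i=0$ for $i<k$, and
$$\delta_i=\min\{1,\ 4(h_i-h_i^*)/\chi_i^*\}\qquad(i\ge k),$$
with $\delta_i=1$ if $\chi_i^*=0$. We use the elementary inequality
$$\min\{1,4\Delta/\chi\}\le5\Delta/(\chi+\Delta)\qquad(\Delta>0,\ \chi\ge0).\tag{3.12}$$
It gives $\delta_k\le5\omega_k/\chi_k$. By (3.7) and (3.2), $Y_k\delta_k^2\le25/(2\Omega)\le\kappa$.

Let $i\ge k$. If $\delta_i=1$, then $(\mathcal L\delta)_i\ge\sigma_i$ is immediate. So assume $\delta_i<1$.

By (3.9), $\delta_i\ge4\omega_i/\chi_i^*$. If $F_{ji}>0$, then also $\delta_i-\delta_j\ge4\omega_i/\chi_i^*$. For $j<k$ this holds because $\delta_j=0$. For $j\ge k$ it follows from $h_j\le h_i-\omega_i$ and (3.11), applied to the pair $j,i$. Hence the first two terms of (3.6) add up to at least $4Y_i\omega_i/\chi_i^*$.

Now let $F_{ic}>0$. If $\hat I_c=\hat I_i$, then $\delta_c-\delta_i\le4(h_c-h_i)/\chi_i^*$. Otherwise (3.11) and (3.12) give $\delta_c\le5(h_c-h_c^*)/\chi_i^*$. Using (3.10) and $\rho_{ic}\le2q_{ic}$, we find in both cases
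$$\rho_{ic}(\delta_c-\delta_i)\le\frac{10}{\chi_i^*}\big(q_{ic}(h_c-h_i)+\pi_i'\big).$$
By (3.4), along any path from $i$ to $c$ we have $q_{ic}(h_c-h_i)\le\sum q_{in}\omega_n$, where $n$ runs over the met indices in $(i,c]$. Therefore
$$\sum_cF_{ic}\rho_{ic}(\delta_c-\delta_i)\le\frac{10Y_i(\pi_i+\pi_i')}{\chi_i^*}\le\frac{2Y_i\omega_i}{\chi_i^*}.$$
It follows that $(\mathcal L\delta)_i\ge2Y_i\omega_i/\chi_i^*\ge\sigma_i$, by (3.9) and (3.7). ■

The algorithm makes no use of the steps outside $S$, so we relabel $S$ as $\{1,\dots,m\}$ in increasing order. Let $Q=\operatorname{diag}(r_i)\,\mathcal L$. This matrix is symmetric, with
$$Q_{ij}=Q_{ji}=-F_{ij}\frac{r_ir_j}{r_i-r_j}\quad\text{if }F_{ij}>0,\qquad\sum_jQ_{ij}=r_i\sigma_i,$$
and its other off-diagonal entries vanish. By Lemma 2.2 it is positive definite. The Cholesky factorization in reverse order gives $Q=G^{\mathsf T}G$, where $G$ is lower triangular with positive diagonal.

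**Algorithm 3.1.**

(1) Put $\beta_k=\sum_{j\le k}G_{kj}$, $\theta=1/(4L^2)$, $\gamma=1/(6\kappa L^2)$ and $v_0=x_0$. For $k=1,\dots,m$, perform steps (2)–(4).

(2) $\displaystyle x_k=v_{k-1}-\sum_{j<k}\frac{G_{kj}}{G_{kk}}\big(x_j-v_{k-1}+\theta(r_k-r_j)U_j\big)$.

(3) $U_k=r_k^{-1}\big[(I-T^{(1)}_{r_k})x_k+A^*(I-T^{(2)}_{r_k})Ax_k\big]$.

(4) $V_k=\sum_{j\le k}G_{kj}U_j$ and $v_k=v_{k-1}-\gamma\beta_kV_k$.

(5) Return the point $\hat x=x_k$ for which $E_{r_k}(x_k)$ is smallest.

This is a deterministic CQ-type algorithm. Each step uses each resolvent, $A$ and $A^*$ once.

**Theorem 3.4.** *For every schedule $\mathbf r$ and every problem in $\mathcal P$, Algorithm 3.1 returns a point with $E_r(\hat x)\le10^7L^2D^2/W(\mathbf r)$.*

*Proof.* We first show that
$$\beta_k^2\le3\kappa r_k.\tag{3.13}$$
Let $\delta'$ vanish for $i<k$ and solve $(Q\delta')_i=r_i\sigma_i$ for $i\ge k$. By Lemma 2.2, $0\le\delta'\le\delta$, where $\delta$ comes from Lemma 3.3(ii).

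Since $r_i\sigma_i=(G^{\mathsf T}\beta)_i$, the vector $G^{\mathsf T}(G\delta'-\beta)$ vanishes for $i\ge k$. Back substitution gives $\beta_k=(G\delta')_k=G_{kk}\delta'_k$. Moreover $G_{kk}^2\le Q_{kk}\le3r_kY_k$, because $\rho_{ij}\le1$. This proves (3.13).

For vectors $u_1,\dots,u_m$ in any Hilbert space, put $\mathcal Q(u)=\sum_{i,j}Q_{ij}r_j\langle u_i,u_j\rangle$. With $g_i=r_iu_i$, Lemma 3.3(i) gives
$$\begin{aligned}\mathcal Q(u)&=\sum_i\sigma_i\|g_i\|^2+\sum_{i<j}F_{ij}\big\langle g_j+\rho_{ij}(g_j-g_i),\,g_j-g_i\big\rangle\\&\ge\sum_i\sigma_i\|g_i\|^2+\frac12\sum_{i<j}F_{ij}\big(\|g_j\|^2-\|g_i\|^2\big)\ \ge\ \frac12\sum_i\sigma_i\|g_i\|^2.\end{aligned}\tag{3.14}$$
In particular, $\mathcal Q(u)$ is a sum of squared norms of fixed linear combinations of the $u_i$.

Now take $g_i=R_{r_i}Bx_i$, so that $U_i=B^*u_i$. By the last observation,
$$\theta\mathcal Q(U)\le\theta\|B\|^2\mathcal Q(u)\le\mathcal Q(u)/2.$$
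Choose $z\in\Gamma$ with $\|x_0-z\|\le D$, and put $p_i=Bx_i-g_i$. By (2.1),
$$\sum_{i,j}Q_{ij}\langle u_i,p_j-Bz\rangle=\sum_{i<j}|Q_{ij}|\langle u_i-u_j,p_i-p_j\rangle+\sum_ir_i\sigma_i\langle u_i,p_i-Bz\rangle\ge0.$$
That is, $\mathcal Q(u)\le\sum_{i,j}Q_{ij}\langle U_i,x_j-z\rangle$.

Step (2) of the algorithm is equivalent to
$$\sum_{j\le k}G_{kj}(x_j-\theta r_jU_j-z)=\beta_k(v_{k-1}-z)-\theta r_kV_k.$$
Using $Q=G^{\mathsf T}G$ and step (4), we obtain
$$\begin{aligned}\tfrac12\mathcal Q(u)&\le\sum_{i,j}Q_{ij}\langle U_i,x_j-\theta r_jU_j-z\rangle=\sum_k\big\langle V_k,\ \beta_k(v_{k-1}-z)-\theta r_kV_k\big\rangle\\&=\frac{\|v_0-z\|^2-\|v_m-z\|^2}{2\gamma}+\sum_k\Big(\frac{\gamma\beta_k^2}2-\theta r_k\Big)\|V_k\|^2\ \le\ \frac{D^2}{2\gamma}.\end{aligned}$$
The last inequality follows from (3.13). By (3.14), $\sum_i\sigma_iE_{r_i}(x_i)\le12\kappa L^2D^2$. Since $\sum\sigma_i\ge1/64$, Lemma 2.1 yields
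$$E_r(\hat x)\le768\,\kappa L^2D^2\le10^7L^2D^2/W.\qquad\blacksquare$$

We now return to the original indices $1,\dots,N$ and prove the matching lower bound.

**Theorem 3.5.** *For every schedule $\mathbf r$ and every CQ-type algorithm with that schedule, possibly randomized, there is a problem in $\mathcal P$ for which*
$$\mathbb E\,E_r(\hat x)\ge10^{-4}L^2D^2/W(\mathbf r).$$
*One can take the first equilibrium problem to be trivial and the second to be an equation $T_2p=0$, with $T_2$ inverse strongly monotone.*

*Proof.* **Step 1: the coefficients.** Let $\omega_n$ now be optimal in (1.4), and let $h_n\le1$ be the largest weight of a descent ending at $n$. For $t\in(0,1]$ and $\Lambda\ge0$ put
$$\varrho_n(t)=\max\{r_j:j\le n,\ h_j\ge t\},\qquad\Phi_n(\Lambda)=1+\int_0^1\frac{dt}{1+\varrho_n(t)\Lambda},$$
with $\max\emptyset=0$. The functions $\Phi_n$ are convex and decreasing, take values in $[1,2]$, and satisfy $\Phi_1\ge\Phi_2\ge\cdots$. Define $\Lambda_n$, $\mu_n$ and $c_n$ by
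$$r_n\Lambda_n=\Phi_n(\Lambda_n),\qquad\mu_n=-\Phi_n'(\Lambda_n),\qquad c_n=(r_n+\mu_n)\Lambda_n.$$

If $j<n$ and $r_j\ge2r_n$, then $h_j\le h_n-\omega_n$. So for $t\in(h_n-\omega_n,h_n]$ we have $r_n\le\varrho_n(t)<2r_n$, and hence $1\le\varrho_n(t)\Lambda_n\le4$. Consequently
$$\frac{4\omega_n}{25}\le\mu_n\Lambda_n=\int_0^1\frac{\varrho_n\Lambda_n}{(1+\varrho_n\Lambda_n)^2}\,dt\le\frac14.$$

Put $r_{N+1}=\mu_{N+1}=r$ and $c_{N+1}=1$, and let $s_i=\sqrt{\mu_i/(2r_i)}$ for $i\le N+1$. For $n\le N$ we have $c_n\le9/4$, so
$$\frac{c_n^2}{s_n^2}=\frac{2c_n^2\,r_n\Lambda_n}{\mu_n\Lambda_n}\le\frac{127}{\omega_n}.$$
Thus
$$\sum_{i=1}^{N+1}c_i^2/s_i^2\le127W+2\le129W.\tag{3.15}$$
For $k<i\le N$, convexity gives $r_k\Lambda_k\ge\Phi_i(\Lambda_k)\ge c_i-\mu_i\Lambda_k$. Since also $r_k\Lambda_k\ge1$,
$$(r_k+\mu_i)\Lambda_k\ge c_i\qquad(k<i\le N+1).\tag{3.16}$$

**Step 2: the problem.** Take $H_1=\ell^2$, $H_2=\mathbb R\times\ell^2$, $Ax=(0,Lx)$ and $x_0=0$. Both constraint sets are the whole space. Let $\phi_1,\phi_2,f_1,f_2,T_1$ vanish, and take $\eta(x,y)=x-y$ and $\alpha=0$. Put
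$$\tau=\frac{LD}{\sqrt{129W}},\qquad\zeta=\frac{\tau}{4N+4},\qquad\tau_i=\tau-2(i-1)\zeta.$$
Let $e_1,\dots,e_{N+1}$ be orthonormal vectors in $\ell^2$, to be chosen later, and put $a_i=(1,s_ie_i)$. Define a matrix $M$ by
$$M_{ii}=\mu_i/2,\qquad M_{ij}=\mu_i=-M_{ji}\quad(j<i).$$
Its symmetric part is $\operatorname{diag}(\mu_i/2)$. By Lemma 2.3, each $p\in H_2$ determines a unique $\lambda$ with
$$\lambda_i\ge0,\qquad w_i:=\langle a_i,p\rangle-\tau_ic_i+(M\lambda)_i\ge0,\qquad\lambda_iw_i=0.\tag{3.17}$$
Set $T_2p=-\sum_i\lambda_ia_i$. For two points $p,p'$ we have $\langle\lambda-\lambda',w-w'\rangle\le0$, and therefore
$$\langle T_2p-T_2p',p-p'\rangle\ge\tfrac12\sum_i\mu_i(\lambda_i-\lambda_i')^2.$$
So $T_2$ is inverse strongly monotone, hence maximal monotone, and Assumption 1.1 holds.

For $z=L^{-1}\sum_i(\tau_ic_i/s_i)e_i$, the vector $\lambda=0$ solves (3.17) at $p=Az$. Thus $z\in\Gamma$, and $\|z\|\le D$ by (3.15). The problem belongs to $\mathcal P$.

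**Step 3: each answer reveals at most one new direction.** For $k\le N+1$ we have
$$T^{(2)}_{r_k}(0,y)=(0,y)+r_k\sum_i\lambda_ia_i,$$
where, writing $\Lambda=\sum_i\lambda_i$, the vector $\lambda$ is the unique solution of the complementarity system with
$$w_i=r_k\Lambda+r_ks_i^2\lambda_i+s_i\langle y,e_i\rangle-\tau_ic_i+(M\lambda)_i.\tag{3.18}$$
Define the *truncated answer* by setting $\lambda_i=0$ for $i>k$ and imposing only the first $k$ complementarity conditions. It exists by Lemma 2.3 and depends only on $y,e_1,\dots,e_k$. Since $r_ks_k^2=\mu_k/2$, it satisfies
$$w_i=(r_k+\mu_i)\Lambda+s_i\langle y,e_i\rangle-\tau_ic_i\qquad(i\ge k).\tag{3.19}$$

Suppose that
$$|s_i\langle y,e_i\rangle|\le\zeta c_i\qquad\text{for all }i\ge k.\tag{3.20}$$
If $k\le N$, then $w_k\ge0$ gives $\Lambda\ge(\tau_k-\zeta)\Lambda_k$. By (3.16) and (3.19), $w_i\ge(\tau_k-2\zeta-\tau_i)c_i\ge0$ for $i>k$. So the truncated answer is the true answer.

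If $k=N+1$, there is no truncation, and (3.19) gives $2r\Lambda\ge\tau_{N+1}-\zeta\ge\tau/2$. The first coordinate of $T^{(2)}_r(0,y)$ is $r\Lambda$. Hence
$$\|(0,y)-T^{(2)}_r(0,y)\|\ge\tau/4.\tag{3.21}$$

**Step 4: choice of the directions.** Run the algorithm against the truncated answers. Put $y_n=Lx_n$ for $n\le N$, and $y_{N+1}=L\hat x$. Once $e_1,\dots,e_{k-1}$ are fixed, the random vectors $y_1,\dots,y_k$ are defined. Their coordinates tend to zero for every seed, and so in probability. We can therefore choose, deterministically, a standard basis vector $e_k$ not used before such that
$$\mathbb P\big(|s_k\langle y_n,e_k\rangle|>\zeta c_k\text{ for some }n\le k\big)\le\frac1{2N+2}.$$
With probability at least $1/2$, (3.20) then holds with $y=y_k$ for every $k\le N+1$. On this event the run coincides, by induction, with the run on the true problem. By (3.21),
$$\mathbb E\,E_r(\hat x)\ge\frac{\tau^2}{32}=\frac{L^2D^2}{4128\,W}.\qquad\blacksquare$$

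## 4. THE ORDER AND THE PRICE OF THE RESOLVENT PARAMETERS

By (1.5), questions about CQ-type algorithms reduce to questions about $W$. For $j\ge0$, let $n_j$ be the number of indices $n$ with $2^jr\le r_n<2^{j+1}r$. We call these indices the $j$-th group.

**Corollary 4.1.** *Every schedule satisfies*
$$N\le W(\mathbf r)\le\Big(\sum_j\sqrt{n_j}\Big)^2.$$
*If $\mathbf r$ is nondecreasing, then $W(\mathbf r)=N$. If it is nonincreasing, then $W(\mathbf r)\ge\frac12\big(\sum_j\sqrt{n_j}\big)^2$.*

*Proof.* A descent meets each group at most once. Giving every index of the $j$-th group the weight $\sqrt{n_j}/\sum_i\sqrt{n_i}$ proves the upper bound. For a nondecreasing schedule all descents are singletons, so $W=N$.

For a nonincreasing schedule, any choice of one index from each nonempty even group is a descent, and the same is true of the odd groups. Given admissible weights, let $\bar\omega_j$ be the largest weight in the $j$-th group. Summing over the nonempty groups, $\sum_j\bar\omega_j\le2$. The Cauchy–Schwarz inequality gives
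$$\sum_n\frac1{\omega_n}\ge\sum_j\frac{n_j}{\bar\omega_j}\ge\frac12\Big(\sum_j\sqrt{n_j}\Big)^2.\qquad\blacksquare$$

Thus, up to constants, increasing order is the worst way to use a given list of parameters, and decreasing order is the best. With a nondecreasing schedule no CQ-type algorithm improves on the order $1/N$, however large the parameters are.

**Corollary 4.2.** *Let $\mathbf r$ be an ordering of $r,2r,\dots,2^{N-1}r$. Up to absolute constants, $\mathcal M(\mathbf r)/(L^2D^2)$ equals*

(i) *$N^{-1}$ for the increasing order;*

(ii) *$N^{-2}$ for the decreasing order;*

(iii) *$N^{-3/2}$ for all but a proportion $o(1)$ of the $N!$ orders.*

*Proof.* Parts (i) and (ii) follow from Corollary 4.1.

For (iii), the descents are exactly the decreasing subsequences. We use the classical first moment estimate (see [12]). In a uniformly random order, the expected number of monotone subsequences of length $k=\lceil3\sqrt N\rceil$ is $2\binom Nk/k!\le2(e^2/9)^k$, which tends to zero.

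Suppose there is no such subsequence. The constant weight $1/(3\sqrt N)$ is then admissible, so $W\le3N^{3/2}$. Now classify the indices by the length of the longest increasing subsequence ending there. This partitions them into at most $3\sqrt N$ descents. Hence admissible weights satisfy $\sum\omega_n\le3\sqrt N$, and the Cauchy–Schwarz inequality gives $W\ge N^{3/2}/3$. ■

A resolvent is usually harder to compute when its parameter is large. The next result says when this extra work pays.

**Corollary 4.3.** *Suppose that a step with parameter in $[2^jr,2^{j+1}r)$ has price $p_j>0$. Let $\mathcal M_K$ be the infimum of $\mathcal M(\mathbf r)$ over all schedules of total price at most $K$. Then $K\mathcal M_K\to0$ as $K\to\infty$ if and only if $\sum_j1/p_j=\infty$.*

*Proof.* By Corollary 4.1 and the Cauchy–Schwarz inequality, $W\le K\sum_j1/p_j$. If the series converges, (1.5) bounds $K\mathcal M_K$ away from zero.

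Conversely, fix $J$ and put $\Sigma_J=\sum_{j\le J}1/p_j$. Take the nonincreasing schedule that uses $2^jr$ exactly $\lfloor K/(p_j^2\Sigma_J)\rfloor$ times for each $j\le J$. Its price is at most $K$, and $\liminf_{K\to\infty}W/K\ge\Sigma_J/2$ by Corollary 4.1. Apply (1.5) and let $J\to\infty$. ■

For example, CQ-type algorithms can beat the order $1/K$ if the price grows logarithmically with the parameter, but not if it grows like a positive power.

**Remark 4.1.** The lower bound in (1.5) fails for algorithms that may leave the range of $A$. Let $\Pi$ be the projection onto the range of $B$, let $b\ge r$, and let $z\in\Gamma$ satisfy $\|x_0-z\|\le D$. The mapping $\Psi=(2\Pi-I)(I-2R_b)$ is nonexpansive and fixes $Bz$. By Lieder's theorem [15], $N-1$ Halpern steps from $Bx_0$ give a point $\xi$ with
$$\|\xi-\Psi\xi\|\le2\|B\|D/N,\qquad\|\xi-Bz\|\le\|B\|D.$$
Put $g=R_b\xi$ and $p=\xi-g$, and define $x$ by $Bx=\Pi(\xi-2g)$. Then $\xi-\Psi\xi=2(p-Bx)$, and (2.1) gives $\|R_rp\|\le(r/b)\|g\|$. Hence
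$$E_r(x)\le2L^2D^2\Big(\frac1N+\frac rb\Big)^2.$$
For the constant parameter $b=Nr$ this has order $N^{-2}$, although $W=N$.

## REFERENCES

[1] A. BERMAN and R. J. PLEMMONS, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, (1994).

[2] R. I. BOŢ, E. CHENCHENE and D. A. HULETT, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366, (2026).

[3] H. BRÉZIS and P.-L. LIONS, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), pp. 329-345.

[4] R. L. BROOKS, C. A. B. SMITH, A. H. STONE and W. T. TUTTE, The dissection of rectangles into squares, *Duke Math. J.*, **7** (1940), pp. 312-340.

[5] C. BYRNE, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), pp. 441-453.

[6] C. BYRNE, Y. CENSOR, A. GIBALI and S. REICH, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), pp. 759-775.

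[7] P. L. COMBETTES and S. A. HIRSTOAGA, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), pp. 117-136.

[8] R. W. COTTLE, J.-S. PANG and R. E. STONE, *The Linear Complementarity Problem*, Academic Press, Boston, (1992).

[9] Y. DRORI and M. TEBOULLE, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.*, **145** (2014), pp. 451-482.

[10] Y. P. FANG and N. J. HUANG, Variational-like inequalities with generalized monotone mappings in Banach spaces, *J. Optim. Theory Appl.*, **118** (2003), pp. 327-338.

[11] O. GÜLER, New proximal point algorithms for convex minimization, *SIAM J. Optim.*, **2** (1992), pp. 649-664.

[12] J. M. HAMMERSLEY, A few seedlings of research, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, (1972), pp. 345-394.

[13] K. R. KAZMI and S. H. RIZVI, Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem, *J. Egyptian Math. Soc.*, **21** (2013), pp. 44-51.

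[14] D. KIM, Accelerated proximal point method for maximally monotone operators, *Math. Program.*, **190** (2021), pp. 57-87.

[15] F. LIEDER, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), pp. 405-418.

[16] A. S. NEMIROVSKY and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, (1983).

[17] Y. NESTEROV, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27** (1983), pp. 372-376.

[18] U. A. OSISIOGU, F. L. ADUM and C. IZUCHUKWU, Iterative algorithm for split generalized mixed equilibrium problem involving relaxed monotone mappings in real Hilbert spaces, *Aust. J. Math. Anal. Appl.*, **15** (2018).

[19] J. PARK and E. K. RYU, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, (2022).

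[20] O. SCHRAMM, Square tilings with prescribed combinatorics, *Israel J. Math.*, **84** (1993), pp. 97-118.

[21] Y. SHEHU and O. S. IYIOLA, Strong convergence result for proximal split feasibility problem in Hilbert spaces, *Optimization*, **66** (2017), pp. 2275-2290.

[22] E. SULAVER, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, (2026).

[23] B. WOODWORTH and N. SREBRO, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
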